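# Deep Networks That Avoid the Curse of Dimensionality in Bits: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floor-ReLU networks approximate every Hölder function on $[0,1]^d$ within $\varepsilon$ using $\mathrm{poly}(d,\log\frac1\varepsilon)$ parameters, but these parameters carry exponentially many digits. We determine exactly which functions keep this rate when the bits of the parameters are counted. With floating-point parameters, $\mathrm{poly}(d,\log\frac1\varepsilon)$ bits suffice if and only if the function can be evaluated in polynomial time with advice and a counting oracle, that is, in $\mathsf{P}^{\#\mathsf P}/\mathrm{poly}$. Width $\max\{d,4\}$ and parameters of the form $0,\pm2^e$ are then enough. This class contains high-dimensional parametric integrals and global maxima of efficiently computable Hölder functions. For networks whose only activation is the sine, the corresponding class is exactly $\mathsf{PSPACE}/\mathrm{poly}$. In both cases the sample complexity is also free of the curse of dimensionality. The characterizations are unconditional. They concern storage and not the cost of evaluation, because the hidden neurons hold numbers of exponential length.

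## 1 Introduction

A central aim of deep network approximation is to obtain fast convergence in high dimensions. Shen, Yang and Zhang (2021) introduced Floor-ReLU networks, in which each neuron applies either $\lfloor t\rfloor$ or $\sigma(t)=\max\{0,t\}$. They proved that width $\max\{d,5N+13\}$ and depth $64dL+3$ give the error $3\lambda d^{\alpha/2}N^{-\alpha\sqrt L}$ for every Hölder function of order $\alpha$ and constant $\lambda$ on $[0,1]^d$. They left open whether this power is available in actual computation, and whether generalization can also escape the curse of dimensionality.

Their construction stores a table of function values in the digits of a few parameters. For a whole Hölder ball this is unavoidable, since its metric entropy has order $\varepsilon^{-d/\alpha}$. Entropy says nothing about an individual target, such as the solution of a given equation. This leads to the following question.

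*For which functions does exponential convergence without the curse of dimensionality persist when every bit of every parameter is counted?*

We answer this question for Floor-ReLU networks and for sine networks. All networks are fully connected, have an affine output layer, and are evaluated exactly. A **$b$-bit floating-point number** has the form
$$m\,2^e,\qquad m,e\in\mathbb Z,\quad |m|,|e|<2^b,$$
and takes $2b+2$ bits to store. It is a **fixed-point number** if also $|e|\le b$.

To track the dimension, we consider sequences $f=(f_d)_{d\ge1}$ with $f_d\in C([0,1]^d)$. Call $f$ **regular** if there is a polynomial $p$ with nonnegative integer coefficients such that
$$|f_d|\le2^{p(d)}\quad\text{and}\quad\omega_{f_d}\big(2^{-p(d+n)}\big)\le2^{-n},\qquad\text{for all }d,n\in\mathbb N^+, \tag{1}$$
where $\omega$ is the modulus of continuity. Bounded Hölder functions are regular even if $\lambda$ grows exponentially and $1/\alpha$ grows polynomially in $d$.

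A class of networks **succinctly approximates** $f$ if, for all $d,n\in\mathbb N^+$, it contains a network $\phi$ with
$$|\phi(\boldsymbol x)-f_d(\boldsymbol x)|\le2^{-n},\qquad\text{for any }\boldsymbol x\in[0,1]^d,$$
whose width, depth and bit length $b$ are bounded by a fixed polynomial in $d+n$. A budget of $B\ge\mathrm{poly}(d)$ bits then gives an error of at most $2^{-B^\eta}$, where $\eta>0$ does not depend on $d$.

The answer is stated in terms of the cost of evaluating $f$. An *evaluation algorithm* receives $d,n,q$ and a point $\boldsymbol x\in[0,1]^d\cap2^{-q}\mathbb Z^d$. It returns an integer $\kappa$ with $|2^{-n}\kappa-f_d(\boldsymbol x)|\le2^{-n}$. It may read an advice string of polynomial length that depends only on $(d,n,q)$. With all resources measured in $d+n+q$, we write

- $f\in\mathsf P/\mathrm{poly}$ if some such algorithm runs in polynomial time;
- $f\in\mathsf P^{\#\mathsf P}/\mathrm{poly}$ if one runs in polynomial time with an oracle that counts the inputs accepted by a given Boolean circuit;
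- $f\in\mathsf{PSPACE}/\mathrm{poly}$ if one runs in polynomial space.

**Theorem 1.1.** *For a regular sequence $f$, the following are equivalent.*

1. *Floor-ReLU networks with floating-point parameters succinctly approximate $f$.*
2. *Such networks with width $\max\{d,4\}$ and all parameters in $\{0\}\cup\{\pm2^e:e\in\mathbb Z\}$ succinctly approximate $f$.*
3. *$f\in\mathsf P^{\#\mathsf P}/\mathrm{poly}$.*

The next theorem treats two other architectures. A *sine network* applies $\sin t$ in every hidden neuron, as in Sitzmann et al. (2020). A *Floor-ReLU-Square network* may apply $t^2$ in addition to Floor and ReLU.

**Theorem 1.2.** *For a regular sequence $f$, the following are equivalent.*

1. *Sine networks with floating-point parameters succinctly approximate $f$.*
2. *Floor-ReLU-Square networks with parameters in $\{0,\pm\frac12,\pm1\}$ succinctly approximate $f$.*
3. *$f\in\mathsf{PSPACE}/\mathrm{poly}$.*

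These theorems apply to basic high-dimensional problems, with no convexity and no smoothness beyond (1).

**Corollary 1.3.** *Let $g\in\mathsf P/\mathrm{poly}$ be regular. Floor-ReLU networks with floating-point parameters succinctly approximate*
$$\int_{[0,1]^d}g_{2d}(\boldsymbol x,\boldsymbol y)\,d\boldsymbol y\qquad\text{and}\qquad\max_{\boldsymbol y\in[0,1]^d}g_{2d}(\boldsymbol x,\boldsymbol y).$$
*Sine networks with floating-point parameters succinctly approximate the game value $O_1\cdots O_d\,g_{2d}(\boldsymbol x,\boldsymbol y)$, where each $O_i$ is a maximum, a minimum or an integral over $y_i\in[0,1]$.*

For example, take the heat equation with efficiently computable Hölder initial data supported in the cube. Its solution at time one is an integral of the first kind.

Section 2 discusses the scope of the results and earlier work. Section 3 derives Theorem 1.1 and Corollary 1.3 from two propositions, which are proved in Section 4. Section 5 proves Theorem 1.2, and Section 6 concludes.

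## 2 Discussion

### 2.1 Application scope in machine learning

A short description gives a generalization bound through the Occam argument of Blumer et al. (1987).

**Corollary 2.1.** *Let $f$ satisfy the conditions of Theorem 1.1 or 1.2. For all $d,n$ there is a class $\mathcal F$ of networks of the corresponding type, defined by polynomial bounds on width, depth and bit length, with the following property. Draw $m$ independent samples from any distribution $\mu$ on $[0,1]^d$. Some $\phi\in\mathcal F$ fits $f_d$ within $2^{-n}$ at all samples. With probability at least $1-\delta$, every such $\phi$ satisfies*
$$\mu\big\{|\phi-f_d|>2^{-n}\big\}\le\frac{\mathrm{poly}(d+n)+\ln(1/\delta)}{m}.$$

*Proof.* Use the bounds from succinct approximation, so that $\ln|\mathcal F|\le\mathrm{poly}(d+n)$. A network whose exceptional set has measure greater than $\gamma$ fits the samples with probability at most $e^{-\gamma m}$. Sum over $\mathcal F$. ∎

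For these targets, restricting the bit length is therefore a regularization that removes the curse from the sample size.

The results do not give efficient training or inference. The exponents need polynomially many bits, more than a fixed hardware format provides, and the neuron values have exponentially many digits. By Proposition 3.1 below, evaluating such a network is $\#\mathsf P$-hard.

### 2.2 Floating point versus fixed point, and the role of depth

It is not known whether the three complexity classes above differ. Separations between the corresponding networks are therefore conditional.

**Corollary 2.2.**

(a) *For $d=m^2$, let $f_d(\boldsymbol x)=\operatorname{per}(\boldsymbol x)/m!$ be the normalized permanent, and let $f_d=0$ otherwise. These functions are $1$-Lipschitz, and Floor-ReLU networks with floating-point parameters succinctly approximate them. Unless $\mathsf P^{\#\mathsf P}\subseteq\mathsf P/\mathrm{poly}$, this is impossible at bounded depth. Under the same assumption, it is impossible for ReLU, Floor-ReLU or sine networks with fixed-point parameters.*

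(b) *Unless $\mathsf{PSPACE}\subseteq\mathsf P^{\#\mathsf P}/\mathrm{poly}$, some sequence of $\sqrt d$-Lipschitz functions is succinctly approximated by floating-point sine networks but not by floating-point Floor-ReLU networks.*

*Proof.* (a) Each partial derivative lies in $[0,1/m]$. At a dyadic point, the permanent is a scaled sum of efficiently computable nonnegative integers, so $f\in\mathsf P^{\#\mathsf P}/\mathrm{poly}$.

A fixed-point Floor-ReLU network can be evaluated exactly in polynomial time, since each layer adds polynomially many digits. A fixed-point sine network amplifies rounding errors by at most $2^{\mathrm{poly}}$, so polynomial working precision suffices. At bounded depth, the sums in Section 4.2 have polynomially many terms and need no oracle. In each case succinct approximation implies $f\in\mathsf P/\mathrm{poly}$. Accuracy below $1/(2\,m!)$ then recovers the permanent of a $0$–$1$ matrix, which is $\#\mathsf P$-complete (Valiant, 1979).

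(b) Take the multilinear extensions of the indicator functions of a $\mathsf{PSPACE}$-complete language. They are $\sqrt d$-Lipschitz and computable in polynomial space. Apply Theorems 1.1 and 1.2. ∎

### 2.3 Discussion on the literature

**Super approximation and bits.** Yarotsky and Zhevnerchuk (2020) obtained root-exponential rates with sine and ReLU. Yarotsky (2021) and Shen, Yang and Zhang (2022) reached arbitrary accuracy with a fixed architecture. Recent work measures the price of such results in parameter magnitude or bits (Cheng et al., 2026; Li et al., 2026; Mao and Xu, 2026). Those bounds concern worst cases over function classes, where entropy is the obstruction. Our conditions are necessary and sufficient for each individual sequence of targets.

**High-dimensional equations.** Monte Carlo arguments give networks of size polynomial in $d$ and $1/\varepsilon$ for certain parabolic equations (Grohs et al., 2023). For the integrals in Corollary 1.3, the dependence is polynomial in $\log(1/\varepsilon)$, at the evaluation cost described above.

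**Networks and complexity.** Connections with Boolean circuits appear in Siegelmann and Sontag (1994) and Vardi et al. (2021). Kratsios et al. (2026) relate approximation rates to algorithmic complexity. Doron-Arad and Mossel (2026) study bit growth and training hardness for polynomial activations. Our model of computation for real functions follows Ko (1991). The links from integration to counting, and from maximization to search, are due to Friedman (1984).

**Arithmetic on long integers.** This is the closest earlier work in technique. Unit-cost machines with multiplication capture $\mathsf{PSPACE}$ when they also have bitwise operations or integer division (Hartmanis and Simon, 1974; Bertoni et al., 1985). Lemma 5.1 adapts the latter simulation. The equivalence of conditions 2 and 3 in Theorem 1.2 is essentially its translation to networks, and the addition here is the result for the sine alone.

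Reading a count from the digits of a long integer is also a known device; see Allender et al. (2009), who place the sign problem for general arithmetic circuits in the fourth level of the counting hierarchy. We further use the subset-sum encoding of Karp (1972), modular testing as in Schönhage (1979), and the replacement of randomness by advice (Adleman, 1978).

Two features of Theorem 1.1 are, to our knowledge, new. Counting needs no product of two variable quantities. Conversely, arbitrarily nested Floor and ReLU operations can be simulated with a single level of counting.

## 3 Approximation by Floor-ReLU networks

### 3.1 Notations

- Depth is the number of hidden layers, and width is the size of the largest one.
- The symbol $\mathrm{poly}$ denotes a quantity bounded by a polynomial in the size parameters under discussion. The polynomial may depend on $f$.
- Boolean circuits consist of NAND gates, and the last gate is the output. For a circuit $C$, put $\#C(\boldsymbol s)=|\{\boldsymbol y\in\{0,1\}^m:C(\boldsymbol s,\boldsymbol y)=1\}|$.
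- A *counting step* appends the $m+1$ binary digits of $\#C(\boldsymbol s)$ to a string $\boldsymbol s$.
- If $G(\boldsymbol y)\ge0$ is an integer computable in polynomial time, one oracle call gives $\sum_{\boldsymbol y}G(\boldsymbol y)$. Indeed, this sum counts the pairs $(\boldsymbol y,j)$ with $0\le j<G(\boldsymbol y)$.

### 3.2 Proof of Theorem 1.1

The first proposition implements a counting step by a network.

**Proposition 3.1.** *Let $C(\boldsymbol s,\boldsymbol y)$ have $t$ gates, with $\boldsymbol s\in\{0,1\}^a$ and $\boldsymbol y\in\{0,1\}^m$. There is a Floor-ReLU network with width $4$ and depth $\mathcal O(a+m+t)$ that maps*
$$S=\sum_{i=1}^a2^{i-1}s_i\quad\longmapsto\quad S+2^a\,\#C(\boldsymbol s).$$
*The result is the value of a single neuron in the last hidden layer. Every parameter is $0$ or $\pm2^e$ with $|e|\le2^{\mathcal O(a+m+t)}$.*

The second proposition evaluates a network by counting.

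**Proposition 3.2.** *There is a polynomial-time algorithm with a counting oracle that has the following property. Let $\phi$ be a Floor-ReLU network with $d$ inputs, width $N$, depth $L$ and $b$-bit floating-point parameters, and let $q,n,h\in\mathbb N^+$. There is an integer $P$ with $\mathrm{poly}(d+N+L+b+q+n+h)$ bits such that, given these data and $P$, the algorithm returns $\lfloor2^n\phi(\boldsymbol x)\rfloor$ for every $\boldsymbol x\in[0,1]^d\cap2^{-q}\mathbb Z^d$ with $|\phi(\boldsymbol x)|\le2^h$.*

*Proof of Theorem 1.1.* Clearly 2 implies 1.

Assume 1. Given $d,n,q$, take a network $\phi$ with error at most $2^{-n-1}$. Apply Proposition 3.2 with $n+1$ in place of $n$ and $h=p(d)+1$, using the network and $P$ as advice. From $\lfloor2^{n+1}\phi(\boldsymbol x)\rfloor$ we obtain $\kappa=\lfloor2^n\phi(\boldsymbol x)+\frac12\rfloor$. Then $|2^{-n}\kappa-f_d(\boldsymbol x)|\le2^{-n}$, which proves 3.

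Now assume 3. We construct the network in three steps.

**Step 1: Encode the input.** Set $q=p(d+n+1)+d$. The first hidden layer computes $k_i=\lfloor2^qx_i\rfloor$ for $i=1,\dots,d$. The point $\widehat{\boldsymbol x}=2^{-q}(k_1,\dots,k_d)$ is within $\sqrt d\,2^{-q}$ of $\boldsymbol x$, so (1) gives
$$|f_d(\widehat{\boldsymbol x})-f_d(\boldsymbol x)|\le2^{-n-1}.$$
The second layer packs the digits into one neuron, $S=\sigma\big(\sum_i2^{(q+1)(i-1)}k_i\big)$.

**Step 2: Write the algorithm as counting steps.** Run the evaluation algorithm at $\widehat{\boldsymbol x}$ with accuracy $2^{-n-1}$, building its advice into the circuits. Encode its configurations by strings of a fixed polynomial length.

After an ordinary move, each bit of the configuration is computed from the previous configuration by a polynomial-size circuit. This is a counting step with $m=0$. An oracle answer is a counting step for a circuit that reads and evaluates the query, with witnesses padded by zeros to a common length. We perform this step before every move and use its answer only if a query was made. Thus the whole run consists of polynomially many counting steps, whose circuits do not depend on $\boldsymbol x$.

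The answer $\kappa$ satisfies $|\kappa|\le\kappa_0:=2^{p(d)+n+2}$. One last step appends $\kappa+\kappa_0$, by counting the nonnegative integers below it.

**Step 3: Assemble the network.** Compose the networks from Proposition 3.1. Each ends in a single neuron, so the composition preserves the form of the parameters. If $a$ is the string length before the last step, the final value of $S$ satisfies $\lfloor2^{-a}S\rfloor=\kappa+\kappa_0$. Define
$$\phi(\boldsymbol x)=2^{-n-1}\lfloor2^{-a}S\rfloor-2^{-n-1}\kappa_0=2^{-n-1}\kappa.$$
Then $|\phi-f_d|\le2^{-n}$ on $[0,1]^d$. The width is $\max\{d,4\}$, and the depth and bit length are polynomial in $d+n$. This proves 2. ∎

*Proof of Corollary 1.3.* Maxima, minima and averages do not increase the supremum norm or the modulus of continuity, so all three sequences are regular. For the same reason, we may restrict $\boldsymbol y$ to a grid of mesh $2^{-\mathrm{poly}}$ and replace $g$ by its computed values, at a total error of at most $2^{-n-1}$.

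After shifting and scaling, these values are nonnegative integers with polynomially many bits. Their sum takes one oracle call. Their maximum is found by bisection, counting the grid points above a threshold. The game value is computed in polynomial space by a depth-first traversal of the grid. Round each result to a multiple of $2^{-n}$ and apply Theorem 1.1 or 1.2. ∎

## 4 Proofs of Propositions 3.1 and 3.2

### 4.1 Proof of Proposition 3.1

**Step 1: Reduce the circuit to one linear equation.** Give gate $j$ a bit $g_j$ and an auxiliary bit $z_j$. Let $u_j,u_j'$ be the bits that enter this gate. The equation
$$u_j+u_j'+2g_j+z_j=3$$
has a solution $z_j\in\{0,1\}$ exactly when $g_j=\operatorname{NAND}(u_j,u_j')$, and this solution is unique.

Multiply the $j$-th equation by $8^j$, sum over $j=1,\dots,t$, and add the equation $g_t=1$. Every left side lies between $0$ and $5$. By uniqueness of base-$8$ expansions, the sum is equivalent to the whole system. With $\boldsymbol v=(\boldsymbol y,\boldsymbol g,\boldsymbol z)\in\{0,1\}^r$ and $r=m+2t$, it reads
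$$\sum_{i=1}^a\alpha_is_i+\sum_{j=1}^r\beta_jv_j=T. \tag{2}$$
The coefficients are nonnegative integers, and both their sum and $T$ are less than $8^{t+1}$. For each $\boldsymbol s$, equation (2) has exactly $\#C(\boldsymbol s)$ solutions.

**Step 2: Express the count as a digit.** Put $X=2^{r+1}$ and
$$U=\prod_{i=1}^aX^{\alpha_is_i}\prod_{j=1}^r\big(1+X^{\beta_j}\big)=\sum_{k\ge0}c_kX^k,$$
where $c_k$ counts the vectors $\boldsymbol v$ for which the left side of (2) equals $k$. Since $0\le c_k\le2^r<X$, these are the base-$X$ digits of $U$. Hence
$$\#C(\boldsymbol s)=\lfloor X^{-T}U\rfloor-X\lfloor X^{-T-1}U\rfloor. \tag{3}$$

**Step 3: Compute $U$.** One ReLU neuron in each layer carries $S$. Another holds a running product $u$, initially $1$. Set $H=X^{\alpha_1+\dots+\alpha_a}$.

For each $i$ use three layers. The first carries $u$ and computes $\lfloor2^{1-i}S\rfloor$ and $\lfloor2^{-i}S\rfloor$. This makes $s_i=\lfloor2^{1-i}S\rfloor-2\lfloor2^{-i}S\rfloor$ available as a linear combination. The second computes the two terms on the right of
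$$X^{\alpha_is_i}u=\sigma(u-Hs_i)+\sigma\big(X^{\alpha_i}u+Hs_i-H\big).$$
This identity holds because $0\le u\le X^{\alpha_i}u\le H$. The third layer adds the two terms.

Next, for each $j$, one layer computes $\sigma(u)$ and $\sigma(X^{\beta_j}u)$, and another adds them. Now $u=U$. One more layer computes the floors in (3), and the last computes $\sigma(S+2^a\#C(\boldsymbol s))$.

The width is $4$ and the depth is $3a+2r+3$. Every nonzero parameter is a signed power of two, with exponent at most $a+(r+1)(8^{t+1}+1)$ in absolute value. ∎

### 4.2 Proof of Proposition 3.2

Neuron values are too long to write down. We represent each one as a sum over paths, in which only one short correction is stored for each Floor neuron. We then find signs by examining the leading part of such a sum modulo a prime.

**Step 1: Expand the neuron values.** A *term* is a number $\pm2^e$. An *expansion* is a finite sum of terms, with repetitions allowed and no cancellation performed.

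Binary notation expands each parameter into at most $b$ terms with $|e|\le2^{b+1}$, and each input coordinate into at most $q+1$ terms. Expand a pre-activation $z$ by multiplying every term of each weight with every term of the corresponding incoming value, and appending the terms of the bias. Treat the activations as follows.

- At a ReLU neuron, keep the expansion if $z\ge0$, and otherwise take the empty expansion. The *record* of the neuron says which case occurs.
- At a Floor neuron, write $z=z^++z^-$, where $z^+$ collects the terms with $e\ge0$. Since $z^+$ is an integer,
$$\lfloor z\rfloor=z^++c,\qquad c=\lfloor z^-\rfloor.$$
Keep the terms of $z^+$ and append the signed binary expansion of $c$. The *record* is $c$.

If $z^-$ has $t$ terms, then $|z^-|\le t/2$ and $|c|\le t$. So neither activation increases the number of terms. Put
$$M=2^{n+h}(q+1)\big(b(\max\{d,N\}+1)\big)^{L+1},\qquad K=M+q+n+(L+1)2^{b+1}.$$
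Every expansion, including that of $2^n\phi(\boldsymbol x)$, has at most $M$ terms, with exponents in $[-K,K]$. The numbers $M$ and $K$, and all records, have polynomially many bits.

Each term has a unique name of polynomial length. The name gives its origin, which is a digit of an input, a bias or a correction $c$. It then lists the subsequent edges, with one digit of the weight on each edge.

Given the records of earlier neurons, we can check a name in polynomial time. We follow the path and add the exponents. The term must pass only through active ReLU neurons, and its exponent must be nonnegative whenever it enters a Floor neuron on the way. This also yields its sign and its exponent in binary.

**Step 2: Reduce everything to short leading parts.** The records and the output are determined by comparisons $v\ge j$. Here $j$ is an integer with $|j|\le M$, and $v$ is a ReLU pre-activation, a part $z^-$, or $2^n\phi(\boldsymbol x)$. For the last two, $\lfloor v\rfloor\in[-M,M]$ is found by bisection.

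Appending the binary expansion of $-j$ gives an expansion
$$w=v-j=\sum_\nu\epsilon_\nu2^{e_\nu},\qquad\epsilon_\nu=\pm1,\quad|e_\nu|\le K,$$
with at most $2M$ terms. For $-K\le k\le K+1$, define the integer
$$R_k=\sum_{\nu:\,e_\nu\ge k}\epsilon_\nu2^{e_\nu-k}.$$
Then $R_{K+1}=0$, $R_{-K}=2^Kw$, and
$$|2^{-k}w-R_k|\le M,\qquad|R_k-2R_{k+1}|\le2M. \tag{4}$$

Suppose we have a test that returns $R_k$ if $|R_k|\le4M$, and otherwise reports that $|R_k|>4M$. Call $k$ *small* if $|R_k|\le M$. If $-K$ is small, the test gives $2^Kw$ and hence the sign of $w$.

Otherwise, bisect $[-K,K+1]$, always keeping a left endpoint that is not small and a right endpoint that is small. After $\mathcal O(\log K)$ tests the endpoints are adjacent, say $k$ and $k+1$. By the second inequality in (4),
$$M<|R_k|\le4M.$$
The test therefore returns $R_k$. By the first inequality in (4), $w$ has the same sign as $R_k$.

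**Step 3: Choose the modulus.** Let $\mathcal R$ contain all integers $R_k$ above, over all grid points $\boldsymbol x$, all neurons and the output, and all $j,k$, with the true records in use. Then
$$|\mathcal R|\le(2^q+1)^d(NL+1)(2M+1)(2K+2),$$
and $|R|\le2M\,4^K$ for every $R\in\mathcal R$. Consider the positive integer
$$\Pi=\prod_{R\in\mathcal R}\ \prod_{|i|\le4M,\ i\ne R}|R-i|.$$
It satisfies $\log_2\Pi\le2^{\mathrm{poly}}$. Hence at most $2^{\mathrm{poly}}$ primes either divide $\Pi$ or are at most $8M$. The $t$-th prime is $\mathcal O(t^2)$, so there is a prime $P>8M$ with polynomially many bits that does not divide $\Pi$.

For $R\in\mathcal R$, let $\bar R$ be its residue modulo $P$ in $(-P/2,P/2)$. If $|R|\le4M$, then $\bar R=R$. Conversely, if $|\bar R|\le4M$ and $\bar R\ne R$, then $P$ divides the factor $|R-\bar R|$ of $\Pi$, which is impossible. So the residue provides the test required in Step 2.

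**Step 4: Compute the residue by counting.** For a string naming a term with $e_\nu\ge k$, let $G$ be the least nonnegative residue of $\epsilon_\nu2^{e_\nu-k}$ modulo $P$. For every other string, let $G=0$. By Step 1 and repeated squaring modulo $P$, the function $G$ is computable in polynomial time. One oracle call gives its sum, which is congruent to $R_k$.

Process the neurons layer by layer. Inductively, all earlier records are correct, so every tested integer belongs to $\mathcal R$ and the next record is correct. A final bisection gives $\lfloor2^n\phi(\boldsymbol x)\rfloor$. The total time is polynomial. ∎

## 5 Proof of Theorem 1.2

A *program* is a fixed sequence of instructions. Each loads an input or a floating-point constant, or applies one of
$$u+v,\quad u-v,\quad uv,\quad\sin u,\quad\operatorname{round}(u)=\lfloor u+\tfrac12\rfloor$$
to earlier values. Its *size* is the maximum of its length and the bit length of its constants. A run is *safe* if every argument of $\operatorname{round}$ is within $1/16$ of an integer.

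The first lemma is the simulation of Bertoni et al. (1985), arranged so that all rounding is safe.

**Lemma 5.1.** *A Boolean function computable in polynomial space with polynomial advice has programs of polynomial size that use no sine and are safe on all Boolean inputs.*

*Proof.* By the reduction of Stockmeyer and Meyer (1973), at each input length the function has the form
$$Q_1y_1\cdots Q_my_m\ C(\boldsymbol s,\boldsymbol y),\qquad Q_i\in\{\forall,\exists\},$$
where $m$ and the number $t$ of gates of $C$ are polynomially bounded.

Fix $\boldsymbol s$. Replacing each NAND gate by $1-uv$ gives an integer polynomial $F_m(y_1,\dots,y_m)$. Let $F_i^c$ denote $F_i$ with $y_i=c$, and define
$$F_{i-1}=\begin{cases}F_i^0F_i^1,&Q_i=\forall,\\ 1-(1-F_i^0)(1-F_i^1),&Q_i=\exists.\end{cases} \tag{5}$$
Then $F_0$ is the required truth value.

All degrees are at most $D=2^{t+m}$. If $\ell$ bounds the sum of the absolute values of the coefficients, each gate or quantifier at most squares $\ell+2$. So these sums are at most $4^D$.

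Put $A_0=4$ and $A_i=A_{i-1}^{8D}$. These are floating-point numbers of polynomial bit length. We compute $u_i=F_i(A_1,\dots,A_i)$ for $i=m,\dots,0$, starting with the arithmetic circuit for $F_m$.

For $c\in\{0,1\}$, let $r_c=F_i(A_1,\dots,A_{i-1},c)$. Then
$$u_i\equiv r_c\pmod{A_i-c},\qquad|r_c|\le A_{i-1}^{2D}\le\frac{A_i-1}{32},\qquad|u_i|\le A_i^{2D}.$$
Define
$$\theta_0=A_i^{-1},\qquad\theta_1=A_i^{-1}\prod_{l=0}^{t+m}\big(1+A_i^{-2^l}\big)=\frac{1-A_i^{-2D}}{A_i-1}.$$
The number $\theta_cu_i$ is within $1/32$ of $u_i/(A_i-c)$. It is therefore within $1/16$ of the integer $(u_i-r_c)/(A_i-c)$. Thus
$$r_c=u_i-(A_i-c)\operatorname{round}(\theta_cu_i),$$
and this rounding is safe. Equation (5) now gives $u_{i-1}$ from $r_0$ and $r_1$. ∎

**Lemma 5.2.** *Consider a safe run of length $t$ whose loaded values are bounded by $A\ge2$, and put $H=A^{2^t}$. Perturb every non-rounding instruction by at most $\eta$. Replace each rounding by a map that sends every point within $1/8$ of an integer to within $\eta$ of that integer. If $(2H+2)^t\eta\le1/16$, then every value changes by at most $(2H+2)^t\eta$.*

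*Proof.* Each instruction at most squares the bound on the exact values, so they are bounded by $H$. Suppose the errors so far are at most $E\le1/16$. An arithmetic or sine instruction then has error at most $(2H+1)E+\eta$. A rounding instruction has error at most $\eta$, by safety. The claim follows by induction. ∎

For a program of polynomial size, an output error of $2^{-n}$ therefore requires only $\eta=2^{-2^{\mathrm{poly}}}$. This is a floating-point number of polynomial bit length.

**Lemma 5.3.** *Suppose a program of size $t$ has $d$ inputs and no rounding, and may also load $\pi$ and $1/\pi$. A sine network with width, depth and floating-point bit length $\mathrm{poly}(d+t+n)$ approximates its output within $2^{-n}$ on $[0,1]^d$.*

*Proof.* We make two replacements, each with error at most $2^{-n-1}$ by Lemma 5.2.

First we simplify the instructions. The iteration $y\mapsto y+\sin y$, started at $3$, converges cubically to $\pi$. The iteration $z\mapsto z(2-yz)$, started at $1/4$, squares the error $1-yz$. So polynomially many instructions give $\pi$ and $1/\pi$ to accuracy $2^{-2^{\mathrm{poly}}}$. Similarly,
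$$\frac14\prod_{l=0}^{k-1}\big(1+4^{-2^l}\big)=\frac{1-4^{-2^k}}3,$$
so $uv$ can be recovered from $3uv$ to that accuracy by polynomially many additions and scalings by powers of two. The remaining operations are loading a constant, $2^eu$, $u\pm v$, $3uv$ and $\sin u$.

Second, we implement these operations by finite differences, a standard device for smooth activations (see Yarotsky, 2021). For $|u|\le R$ with $R\ge1$, Taylor's formula gives
$$\frac{\sin\delta u}{\delta}=u+\mathcal O(\delta^2R^3),\qquad\frac{2\sin\delta u-\sin2\delta u}{\delta^3}=u^3+\mathcal O(\delta^2R^5).$$
The first formula handles constants, copying and the linear operations. The second handles $3uv$, because
$$24uv=(u+v+1)^3-(u+v-1)^3-(u-v+1)^3+(u-v-1)^3.$$

Each layer performs one instruction and copies the inputs and all earlier values. Counting the copies as instructions, the length remains polynomial. By Lemma 5.2, a power of two $\delta=2^{-2^{\mathrm{poly}}}$ gives the required accuracy.

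Each stored value is a combination of at most eight neurons with coefficients $\pm2^e$, and different stored values use different neurons. If the two operands coincide, their coefficients double or cancel. Hence every weight and bias is a floating-point number of polynomial bit length. ∎

*Proof of Theorem 1.2.* Steps 1–4 assume condition 3, and Step 5 proves the converses.

**Step 1: Floor-ReLU-Square networks.** Compute $\lfloor2^qx_i\rfloor$ as in Section 3.2 and extract its digits with floors. Apply Lemma 5.1 to each digit of the shifted answer $\kappa+\kappa_0$, and assemble the output.

Every floating-point constant can be built from $1$ and $\frac12$ by polynomially many additions, subtractions and multiplications, using repeated squaring for the exponent. Store each value $u$ as the pair $\sigma(u),\sigma(-u)$, and duplicate an operand when it is used twice in one instruction. Since $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$, each instruction takes a bounded number of layers with parameters in $\{0,\pm\frac12,\pm1\}$. This proves 2.

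**Step 2: Round with the sine.** Let
$$\rho(u)=u-\frac{\sin2\pi u}{2\pi}.$$
This map is odd and commutes with integer translations. It satisfies $0\le\rho(u)\le u$ on $[0,\frac12]$, and $|\rho(u)|\le7|u|^3\le u^2$ for $|u|\le\frac18$. Its $k$-th iterate is therefore a valid replacement for rounding in Lemma 5.2, with $\eta=8^{-2^k}$.

For $0\le s\le\frac7{16}$ we also have
$$\tfrac12-\rho\big(\tfrac12-s\big)=s+\frac{\sin2\pi s}{2\pi}\ge\tfrac98s.$$
So if $\operatorname{dist}(u,\mathbb Z+\frac12)\ge\tau$, then $\mathcal O(\log\frac1\tau)$ iterations bring $u$ within $1/16$ of its nearest integer.

**Step 3: Approximate on shifted grids.** As in Kolmogorov's superposition construction, we use several grids so that every point lies well inside a cell of at least one. Let $J$ be a power of two with $d+1\le J\le2d$. Set $n'=n+4$, $q=p(d+n')+d+1$, and
$$u_{ij}=2^qx_i+j/J,\qquad1\le i\le d,\quad0\le j\le d.$$
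Let $\tau=2^{-\mathrm{poly}}$ be fixed in Step 4. Call $j$ *good at $\boldsymbol x$* if $\operatorname{dist}(u_{ij},\mathbb Z+\frac12)\ge\tau$ for all $i$.

For each $j$, form the following program. Iterate $\rho$ on $u_{ij}$ and then round. For good $j$, this is safe and gives the nearest integer $k_i\in[0,2^q+1]$. Extract the digits of $k_i$, using that the parity of an integer $k$ is $\sin^2(\pi k/2)$. By Lemma 5.1, compute $f_d$ within $2^{-n'}$ at the point with coordinates $\min\{1,2^{-q}k_i\}$. By (1), the value of $f_d$ at this point differs from $f_d(\boldsymbol x)$ by at most $2^{-n'}$.

Replace each rounding by polynomially many iterations of $\rho$. By Lemma 5.2, we obtain a program $V_j$ without rounding such that $|V_j-f_d(\boldsymbol x)|\le3\cdot2^{-n'}$ whenever $j$ is good. To control it elsewhere, set
$$v_j=B\sin(V_j/B),\qquad B=2^{2p(d)+n'+2}.$$
Then $|v_j|\le B$ everywhere. Since $|v_j-V_j|\le|V_j|^3/B^2$, we have
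$$|v_j-f_d(\boldsymbol x)|\le2^{-n-2},\qquad\text{whenever $j$ is good.} \tag{6}$$

**Step 4: Combine the grids.** Define
$$\chi_j=\prod_{i=1}^d\big(1-\sin^2\pi u_{ij}\big),\qquad\chi=\sum_{j=0}^d\chi_j.$$
For each $i$, at most one $j$ puts $u_{ij}$ at distance less than $1/(2J)$ from $\mathbb Z+\frac12$. Some $j$ therefore avoids this for every $i$. For that $j$ we have $\chi_j\ge J^{-2d}$, so
$$(2d)^{-2d}\le\chi\le d+1.$$

If $j$ is not good, then $\chi_j\le\pi^2\tau^2$. Together with (6), this gives
$$\Big|\frac1\chi\sum_j\chi_jv_j-f_d(\boldsymbol x)\Big|\le2^{-n-2}+2B(d+1)\pi^2\tau^2(2d)^{2d}\le2^{-n-1},$$
for a suitable $\tau=2^{-\mathrm{poly}(d+n)}$.

To divide by $\chi$, iterate $z\mapsto z(2-\chi z)$ from $z=2^{-d}$. The error $1-\chi z$ starts in $[0,1-2^{-d}(2d)^{-2d}]$ and is squared at each step. After polynomially many steps it is at most $2^{-n-2}/B$. Lemma 5.3 converts the resulting program into a sine network, with a further error of $2^{-n-2}$. The total error is at most $2^{-n}$, which proves 1.

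**Step 5: Evaluate the networks in polynomial space.** Assume 1 or 2, and take a network with error $2^{-n-2}$ as advice. We use the theorem of Hesse et al. (2002) that division and iterated multiplication of binary integers, like iterated addition, are computable in logarithmic space.

In a Floor-ReLU-Square network, all values at a dyadic input are dyadic numbers with at most $T=2^{\mathrm{poly}}$ digits. In a sine network, each layer amplifies errors by at most $\max\{d,N\}\,2^{2^{b+1}}$. So $T=2^{\mathrm{poly}}$ working digits give an output error of at most $2^{-n-2}$.

The sine of a $T$-digit number can be computed to $T$ digits in space polynomial in $\log T$. One computes $\mathcal O(T)$ digits of $\pi$ from Machin's series, reduces the argument modulo $2\pi$, and sums $\mathcal O(T)$ Taylor terms.

In both cases, then, each digit of a layer is computable in polynomial space from the digits of the preceding layer. We recompute those digits whenever they are requested. The recursion has polynomial depth and uses polynomial space at each level. Rounding the output to a multiple of $2^{-n}$ proves 3. ∎

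## 6 Conclusion

When parameters are stored as floating-point numbers and their bits are counted, Floor-ReLU networks retain exponential convergence without the curse of dimensionality exactly on the regular sequences in $\mathsf P^{\#\mathsf P}/\mathrm{poly}$. For sine networks the class is exactly $\mathsf{PSPACE}/\mathrm{poly}$. These targets can also be learned from polynomially many samples. The savings are in storage and samples, while the cost of the underlying computation reappears in the precision needed to evaluate the network. We have not determined the corresponding class for ReLU or sigmoid networks with floating-point parameters.
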